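# Optimally Tuned Naive Subsampling for Variational Annealed Importance Sampling: The Exact Gap in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Naive subsampling (NS-DAIS) makes differentiable annealed importance sampling cheap by steering each trajectory with a single mini-batch of $B$ out of $N$ data points. Under a standard tuning it converges to a mixture of mini-batch posteriors. Its parameters are learned, however, so this does not tell us how well it can do. For Bayesian linear regression with a mean-field Normal base distribution, a diagonal mass matrix and freely chosen step sizes, we compute the infimum of the variational gap for every dataset and every batch size.

For generic data the infimum is zero even when $B=1$. For i.i.d. $\pm1$ covariates with full support and a connected second-moment matrix, under a diagonal prior, its large-data limit is positive and we find its exact exponential rate in $B$. For bounded i.i.d. covariates in fixed dimension, $O(\log N)$ steps achieve a gap of $O(1/B)$. In the same setting, small step sizes that are affine in the inverse temperature gain almost nothing over mean-field inference, provided $B$ is large and the number of steps $K$ satisfies $KB\log (2K)=o(N)$.

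## 1 Introduction

Differentiable annealed importance sampling (DAIS) improves a simple variational distribution by running uncorrected Hamiltonian dynamics towards the posterior (Geffner & Domke, 2021; Zhang et al., 2021). Every step requires a gradient of the log likelihood, which is costly for large datasets.

Jankowiak & Phan (2022) study two remedies. One guides the dynamics with a learned surrogate likelihood. The other, NS-DAIS, draws one mini-batch and uses it for the whole trajectory. Their Proposition 2 shows that for linear regression, under one particular tuning, NS-DAIS converges to an average of mini-batch posteriors. These typically lie about $\sqrt{N/B}$ posterior standard deviations from the true posterior, which costs a gap of order $N/B$. In one of their experiments NS-DAIS hardly improves on a mean-field baseline.

This leaves open whether the fault lies with the mini-batch or with the tuning. The temperatures, step sizes and base distribution are trained on all the data, so they might supply what a mini-batch lacks. On the other hand, one tuning must serve all mini-batches at once.

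We settle this question for linear regression with the mean-field base distribution and diagonal mass matrix used by Jankowiak and Phan. With freely chosen step sizes there are exactly two obstructions:

- The chain cannot couple coordinates that its mini-batch leaves uncoupled.
- It must infer the *relative signs* of the coordinates from its mini-batch.

Everything else about the posterior can be stored in the tuning. This gives a closed formula for the optimal gap (Sec. 4). We then study the large data regime, where we bound the number of steps required and show why affine step sizes fall short (Sec. 5).

## 2 Problem setting

We take a prior $\mathcal N(\mu_0,\Lambda_0^{-1})$ on $z\in\mathbb R^D$ and a likelihood $\prod_{n=1}^N\mathcal N(y_n\mid z\cdot x_n,\sigma_{\rm obs}^2)$. Let $J$ be a uniformly random subset of $\{1,\dots,N\}$ of size $B$. The posterior is $\mathcal N(\mu,\Lambda^{-1})$. The mini-batch posterior, whose likelihood is raised to the power $N/B$, is $\mathcal N(\mu_J,\Lambda_J^{-1})$. Here

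$$\Lambda=\Lambda_0+\frac1{\sigma_{\rm obs}^2}\sum_{n=1}^Nx_nx_n^\top,\qquad \Lambda_J=\Lambda_0+\frac{N}{B\sigma_{\rm obs}^2}\sum_{n\in J}x_nx_n^\top .$$

We write $|z|_A^2=z^\top Az$ and

$$\ell(\Sigma)=\tfrac12\big[\operatorname{Tr}(\Lambda\Sigma)-D-\log\det(\Lambda\Sigma)\big]$$

for the KL divergence from $\mathcal N(\mu,\Sigma)$ to the posterior. The best mean-field Normal approximation has gap

$$\Delta_{\rm MF}=\tfrac12\sum_i\log\Lambda_{ii}-\tfrac12\log\det\Lambda .$$

## 3 Background

### 3.1 NS-DAIS

A **tuning** consists of:

- a base distribution $q_0=\mathcal N(m_q,\Lambda_q^{-1})$ and a mass matrix $M$, with $\Lambda_q$ and $M$ diagonal;
- a number of steps $K$ and inverse temperatures $0<\beta_1<\dots<\beta_K=1$;
- step sizes $\eta_k\ge0$ and a refresh parameter $\gamma\in[0,1)$.

A tuning may depend on the dataset but not on $J$.

NS-DAIS draws $J$, $z_0\sim q_0$ and $v_0\sim\mathcal N(0,M)$. With $V_\beta(z)=\frac{1-\beta}2|z-m_q|^2_{\Lambda_q}+\frac\beta2|z-\mu_J|^2_{\Lambda_J}$, it iterates

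$$\hat z_k=z_{k-1}+\tfrac{\eta_k}2M^{-1}v_{k-1},\qquad \hat v_k=v_{k-1}-\eta_k\nabla V_{\beta_k}(\hat z_k),\qquad z_k=\hat z_k+\tfrac{\eta_k}2M^{-1}\hat v_k,$$

and refreshes $v_k\sim\mathcal N(\gamma\hat v_k,(1-\gamma^2)M)$.

By Lemma 1 of Jankowiak & Phan (2022), the gap $\Delta=\log p(\mathcal D)-\mathcal L_{\text{NS-DAIS}}$ equals $\mathbb E_J\Delta_J$, where

$$\Delta_J=\tfrac12\,\mathbb E\Big[|z_K-\mu|^2_\Lambda+\sum_k\big(|\hat v_k|^2_{M^{-1}}-|v_{k-1}|^2_{M^{-1}}\big)\,\Big|\,J\Big]-\tfrac D2+\tfrac12\log\frac{\det\Lambda_q}{\det\Lambda}.\tag{1}$$

Given $J$, the output $z_K$ is Normal, say $\mathcal N(m_J,\Sigma_J)$. Their Proposition 1 says that for a fixed surrogate likelihood the gap is at least the KL divergence from the output to the posterior. Applied to each mini-batch, it gives

$$\Delta_J\ge\ell(\Sigma_J)+\tfrac12|m_J-\mu|^2_\Lambda.\tag{2}$$

### 3.2 Step sizes

For $0<\rho\le1$ we call a tuning **$\rho$-stable** if $\eta_k^2(\Lambda_q+\Lambda_J)\preceq\rho M$ for all $k$ and $J$. Each individual step is then well inside the stability region of the leapfrog integrator.

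We call a tuning **$\rho$-affine** if $\eta_k=\eta(\beta_k)$ for a function $\eta(\beta)=\max(\tilde\eta+\kappa\beta,0)$ that obeys the same bound on all of $[0,1]$. This covers constant step sizes. It also covers the parameterization of Jankowiak and Phan when their upper clipping is inactive.

## 4 The optimal gap

### 4.1 Sign-averaged precisions

Join coordinates $i\ne j$ when $(\Lambda_J)_{ij}\ne0$. The principal submatrices of $\Lambda_J$ on the connected components of this graph are its **blocks**. A block $a$ carries its index set with it. We write $|a|$ for the size of that set and $\Lambda[a]$ for the principal submatrix of $\Lambda$ on it. Let $\pi(a)$ be the probability that $a$ is a block of $\Lambda_J$.

A **sign matrix** is a diagonal matrix with entries $\pm1$. For $\pi(a)>0$ define

$$\bar\Lambda(a)=\frac{\sum_S\pi(SaS)\,S\Lambda[a]S}{\sum_S\pi(SaS)},$$

where $S$ ranges over the sign matrices on the index set of $a$. Thus $\bar\Lambda(a)$ averages the posterior precision over sign conventions, weighting each by how well it explains the observed block. Finally set

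$$\Delta^\star=\tfrac12\sum_a\pi(a)\log\det\bar\Lambda(a)-\tfrac12\log\det\Lambda.\tag{3}$$

**Proposition 1.** *For every dataset, Normal prior and batch size, every tuning satisfies $\Delta\ge\Delta^\star$. Conversely, for every $\rho\in(0,1]$, the infimum of $\Delta$ over $\rho$-stable tunings with positive step sizes equals $\Delta^\star$.*

See Sec. A.1–A.3 for the proof. Hadamard's inequality gives $\Delta^\star\le\Delta_{\rm MF}$. The labels $y_n$, which cause the $N/B$ error of the standard tuning, do not appear in Eqn. 3.

**Corollary.** *If $(x_1,\dots,x_N)$ has a joint density, then almost surely $\Delta^\star=0$ for every $B\ge1$.*

Indeed, each $\Lambda_J$ is then a single block, and distinct mini-batches give distinct $(1,1)$ entries. Only $S=\pm I$ contributes, so $\bar\Lambda(\Lambda_J)=\Lambda$.

### 4.2 Discussion

The lower bound holds because diagonal matrices commute with sign matrices. Most of the work lies in showing that nothing else stands in the way.

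Our tunings keep $\beta$ tiny until the final step and vary the step size so as to stretch the state by a large factor $s$. Measured in the original coordinates, the curvature of the mini-batch then acts with strength $\beta s^2$, while its misplaced mode acts with strength $\beta s$. Taking $\beta\asymp s^{-2}$ retains the first effect and removes the second. We show that these operations generate every family of linear symplectic maps compatible with the two obstructions.

## 5 Large-data analysis

**Assumption 1.** *The dimension and prior are fixed, $\Lambda_0$ is diagonal, and $\sigma_{\rm obs}=1$. The $x_n$ are i.i.d. from a law $\nu$ with bounded support and $H=\mathbb E[xx^\top]\succ0$. The labels follow the model at a fixed parameter, and $N\to\infty$.*

### 5.1 Binary covariates

For a nonempty proper subset $T$ of the coordinates let

$$I_T=-\log\min_W\mathbb E\exp(x_T^\top Wx_{T^c}).$$

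This is the large-deviation cost of a mini-batch showing no correlation across the cut $(T,T^c)$.

**Proposition 2.** *Under Assumption 1, suppose that $D\ge2$, that $\nu$ has support $\{\pm1\}^D$, and that $H$ is a single block. For fixed $B$, $\Delta^\star$ converges almost surely to a constant $\Delta^\star_B>0$, and*

$$\lim_{B\to\infty}-\frac1B\log\Delta^\star_B=\min_TI_T\in(0,\infty).$$

See Sec. A.4 for the proof.

### 5.2 Trajectories of limited length

The Corollary relies on tunings that can tell all mini-batches apart. Short trajectories cannot do so, but they can still remove the dependence of the gap on $N$. For a sign matrix $S$ let

$$\delta_S=\tfrac12\log\frac{\det\frac12(H+SHS)}{\det H},\qquad \alpha_S=1-\mathrm{TV}\big(\text{law of }x,\ \text{law of }Sx\big).$$

By strict concavity of $\log\det$, we have $\delta_S>0$ whenever $SHS\ne H$.

**Proposition 3.** *Under Assumption 1 the following hold.*

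*(a) For each $\rho\in(0,1]$ and any batch sizes $B=B_N$, there are $\rho$-stable tunings with $K=O(\log N)$ and $\Delta=O_P(1/B)$.*

*(b) If $B$ is fixed and $K_N\log(2K_N)=o(N)$, then for every sign matrix $S$, uniformly over tunings with at most $K_N$ steps,*
$$\Delta\ge\tfrac12\delta_S\,\alpha_S^B-o_P(1).$$

See Sec. A.5 for the proof. Part (b) shows that the sign obstruction also affects continuous covariates with $\delta_S\alpha_S>0$, unless $K$ is nearly linear in $N$.

### 5.3 Affine step sizes

**Proposition 4.** *Under Assumption 1, suppose $K_NB\log(2K_N)=o(N)$, where $B$ may depend on $N$. Uniformly over $\rho$-affine tunings with at most $K_N$ steps,*

$$\Delta\ge\Delta_{\rm MF}-C(\rho+1/B)-o_P(1),$$

*where $C$ depends only on $\nu$.*

See Sec. A.6 for the proof. The temperatures, refresh parameter and mean-field base distribution are otherwise arbitrary here. For example, take $B=\lceil\sqrt N\rceil$, a small $\rho$ and $K=O(\log N)$. Freely chosen step sizes then close the gap, while affine ones leave nearly all of the mean-field gap.

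## 6 Related work

The closest result is Proposition 2 of Jankowiak & Phan (2022), which treats one tuning. Zhang et al. (2021) prove that DAIS is inconsistent when $\gamma=0$ and fresh gradient noise enters at every step. Betancourt (2015) analyzes the bias that subsampling causes in Hamiltonian Monte Carlo.

Campbell (2024) proves that importance-weighted subsamples of size $B$ have KL error $\Omega_P(N/B)$ in regular models, and $\Omega_P(\log(N/B))$ after optimal rescaling. Those bounds concern the subsample posterior itself. Proposition 3(a) shows that they do not extend to a tuned chain that the subsample merely guides. Chen et al. (2022) prove a lower bound for tempered Hamiltonian flows. We know of no earlier determination of the optimal NS-DAIS gap.

Our proofs borrow several ideas:

- Averaging over a group gives the best equivariant estimator, as in Pitman (1939).
- Steering many systems with one control is known as ensemble control (Li & Khaneja, 2006).
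- We use the Lie-algebraic approach of Jurdjevic & Sussmann (1972) and the recurrence argument for positive quadratic Hamiltonians of Genoni et al. (2012).
- Amplifying a weak coupling by squeezing is familiar in quantum control (Arenz et al., 2020).
- The monotone energy in Sec. A.6 is a discrete relative of the classical Sonin–Pólya argument for oscillators with monotone coefficients.

## 7 An example

Take $D=2$ in Proposition 2, with $r=\mathbb E[x_1x_2]\in(0,1)$. Let $Y$ be the sum of $B$ independent copies of $x_1x_2$. Sign averaging replaces the off-diagonal entry $r$ of $H$ by $r\tanh(Y\operatorname{artanh}r)$. Hence

$$\Delta^\star_B=\tfrac12\,\mathbb E\log\frac{1-r^2\tanh^2(Y\operatorname{artanh}r)}{1-r^2}=(1-r^2)^{B/2+o(B)} .$$

In particular $\Delta_1^\star=\frac12\log(1+r^2)$. This stays bounded as $r\to1$, whereas the limiting mean-field gap $-\frac12\log(1-r^2)$ diverges.

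## 8 Discussion

Our upper bounds describe what the NS-DAIS family can represent. They use knowledge of the posterior, $\gamma$ close to one, and large excursions that exploit the quadratic log likelihood. We do not claim that gradient-based training finds such tunings. The lower bounds rely on the base precision and mass matrix being diagonal.

For continuous covariates and $\log N\ll K\ll N/\log N$, the two bounds in Proposition 3 do not match. The true dependence on $B$ in that range remains open, as does the extension to non-Gaussian likelihoods.

## A Appendix

Sec. A.1 proves the lower bound in Proposition 1. Sec. A.2 develops the control lemmas, and Sec. A.3 uses them for the upper bound. Sec. A.4–A.6 prove Propositions 2–4.

### A.1 The lower bound

Fix a tuning, condition on $J$ and subtract means. What remains is a linear recursion whose coefficients are $\Lambda_J$ and diagonal matrices. Its initial state and noise are centered Gaussians with diagonal covariances.

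Different blocks therefore evolve independently. Moreover, multiplying a trajectory for the block $a$ by $S$ gives, in law, a trajectory for $SaS$. Hence

$$\Sigma_J=\bigoplus_{a\text{ a block of }\Lambda_J}F(a),\qquad F(SaS)=SF(a)S,\tag{4}$$

for a function $F$ determined by the tuning. Call any positive definite $F$ with this symmetry a **rule**. For every rule,

$$\mathbb E_J\,\ell\Big(\bigoplus F(a)\Big)=\tfrac12\sum_a\pi(a)\big[\operatorname{Tr}(\Lambda[a]F(a))-|a|-\log\det F(a)\big]-\tfrac12\log\det\Lambda.\tag{5}$$

By Eqn. 4, $\operatorname{Tr}(\bar\Lambda(a)F(a))$ is the $\pi$-weighted average of $\operatorname{Tr}(\Lambda[a']F(a'))$ over the orbit $\{a'=SaS\}$. So we may replace $\Lambda[a]$ by $\bar\Lambda(a)$ in Eqn. 5.

The bracket is then at least $\log\det\bar\Lambda(a)$, with equality for $F=\bar\Lambda^{-1}$, which is itself a rule. Thus **$\Delta^\star$ is the minimum of Eqn. 5 over rules**, and Eqn. 2 gives $\Delta\ge\Delta^\star$. ∎

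We record one consequence of the same matrix inequality. Let $\phi_S(\Sigma)=\operatorname{Tr}((\Lambda-S\Lambda S)\Sigma)$. Then

$$\phi_S(S\Sigma S)=-\phi_S(\Sigma),\qquad \phi_S(\Sigma)\ge0\ \Longrightarrow\ \ell(\Sigma)\ge\tfrac12\log\frac{\det\frac12(\Lambda+S\Lambda S)}{\det\Lambda}.\tag{6}$$

The implication holds because $\phi_S(\Sigma)\ge0$ means $\operatorname{Tr}(\Lambda\Sigma)\ge\operatorname{Tr}(\frac12(\Lambda+S\Lambda S)\Sigma)$.

### A.2 Control lemmas

Put the origin at $\mu$. Take $m_q=0$, $M=I$ and $\Lambda_q=\operatorname{diag}(\lambda_i)$ with distinct $\lambda_i>0$. Fix $\bar\eta>0$ with $\bar\eta^2(\Lambda_q+\Lambda_J)\preceq\rho I$ for all $J$.

In this section all steps have size at most $\bar\eta$, momentum is never refreshed, and $\beta=0$ is allowed. Writing $A=\Lambda_J$ and $f=\Lambda_J\mu_J$, we have

$$\nabla V_\beta(z)=\Lambda_qz+\beta\big((A-\Lambda_q)z-f\big).$$

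A **local map** applies an element of $SL_2(\mathbb R)$ to each pair $(z_i,v_i)$.

**Lemma 1.** *Let $\mathbb G$ be a product of real symplectic groups. Let $\varphi$ be a polynomial map from a box into $\mathbb G$ whose image contains $I$. If the semigroup generated by the image is dense, then it equals $\mathbb G$.*

*Proof.* The sets of $m$-fold products are semialgebraic and increase with $m$. Their Zariski closures are irreducible, so they stabilize, and by density they stabilize at $\mathbb G$. Some set of $m$-fold products therefore has full dimension and contains an open set $O$. For any $g\in\mathbb G$ the open set $gO^{-1}$ meets the semigroup, so $g$ belongs to it. ∎

**Lemma 2.** *Every local map is a finite product of steps with $\beta=0$.*

*Proof.* Such a step is $L(\eta)=\bigoplus_iL_i(\eta)$ with

$$L_i(\eta)=\begin{pmatrix}1-\eta^2\lambda_i/2&\eta(1-\eta^2\lambda_i/4)\\-\eta\lambda_i&1-\eta^2\lambda_i/2\end{pmatrix}.$$

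It preserves the positive definite form $\sum_i[\lambda_iz_i^2+(1-\eta^2\lambda_i/4)v_i^2]$, so its inverse is a limit of its powers. The closure of the semigroup is thus a closed group.

The Lie algebra of this group contains the coefficients of $\log L(\eta)=\eta X+\eta^3X'+\cdots$, whose $i$th components are

$$X_i=\begin{pmatrix}0&1\\-\lambda_i&0\end{pmatrix},\qquad X'_i=\frac{\lambda_i}6X_i-\frac{\lambda_i}4\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

On the $i$th copy of $\mathfrak{sl}_2$, the operator $(\operatorname{ad}X)^2$ vanishes on $X_i$ and equals $-4\lambda_i$ on a complementary plane. The element $X'$ has a nonzero component in each of these planes. Since the $\lambda_i$ are distinct, a polynomial in $(\operatorname{ad}X)^2$ isolates each component.

Applying $\operatorname{ad}X$ then gives the whole plane, and the plane generates that copy of $\mathfrak{sl}_2$. The semigroup is therefore dense, and Lemma 1 applies. ∎

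Below, $\circ$ denotes the entrywise product. For the matrix $Q$ of the next lemma, a **kick** is a map $(z,v)\mapsto(z,\,v-t(Q\circ A)z)$ with $t>0$.

**Lemma 3.** *There is a matrix $Q\succeq0$ with no zero entry and the following property. Let $W_1,\dots,W_m$ be local maps or kicks. For all large $n$ there is a sequence of $O(n)$ steps with nondecreasing $\beta_k\in[0,1)$, independent of $(A,f)$ and divided into $m$ consecutive runs. The $j$th run is an affine map with linear part $W_j+O(2^{-n})$ and translation $O(2^{-n}|f|)$, uniformly over bounded $A$.*

*Proof.* *The matrix $Q$.* Let $\Gamma(z,v)=(z,v+\Lambda_qz)$, and let $U$ be the local map with $U\Gamma(z,v)=\Gamma(z/2,2v)$. By Lemma 2, fix step sequences for $\Gamma^{\pm1}$ and $U^{\pm1}$.

Run the sequence for $U$ at $\beta=0$ from $(z_i,v_i)=(1,\lambda_i)$. Let $d_k\in\mathbb R^D$ be the mid-step positions, and set

$$Q=\tfrac43\sum_k\eta_kd_kd_k^\top .$$

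In step $k$ the quantity $z_iv_j-z_jv_i$ changes by $\eta_k(\lambda_i-\lambda_j)d_{ki}d_{kj}$. It starts at $\lambda_j-\lambda_i$ and ends at a quarter of that value. Hence $Q_{ij}=1$ for $i\ne j$. Also $Q_{ii}>0$, because $v_i$ changes along the sequence.

*Perturbation formula.* Within a run, let $\zeta_k(z,v)$ be the mid-step position at step $k$ that would result from the initial state $(z,v)$ if every $\beta$ were zero. The run equals its $\beta=0$ version, preceded by the time-one flows of the Hamiltonians

$$h_k=\eta_k\beta_k\big[\tfrac12\zeta_k^\top(A-\Lambda_q)\zeta_k-f\cdot\zeta_k\big],\tag{7}$$

taken in order. To see this, split each momentum update into its $\beta=0$ part and a remainder. Then conjugate the remainder back to the start of the run. Each of these flows is exactly the identity plus the Hamiltonian vector field of $h_k$.

*The runs.* Start with $\beta=0$. If $W_j$ is local, use its fixed step sequence at the current value of $\beta$. That value will always be $O(4^{-n})$, so Eqn. 7 gives the required error.

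If $W_j$ is a kick of strength $t$, put $n_j=(m+1-j)n$. The current $\beta$ is $O(4^{-n_j-n})$. The run has three phases:

1. Apply $\Gamma$ and then $U^{-n_j}$ at the current $\beta$.
2. Raise $\beta$ to $t4^{-n_j}$ and apply $U^{n_j}$.
3. Apply $\Gamma^{-1}$ and then the local map $v\mapsto v-t(Q\circ\Lambda_q)z$.

In phases 1 and 3 we have $\sum_k\beta_k(1+\|\zeta_k\|^2)=O(4^{-n})$, so their perturbations are within the stated error.

In phase 2, after $l$ copies of $U$, the unperturbed state is $\Gamma(2^{n_j-l}z,\,2^{l-n_j}v)$. During the next copy we therefore have

$$\zeta_k=2^{n_j-l}d_k\circ z+O(2^{l-n_j})\,v .$$

The terms of Eqn. 7 that are quadratic in $z$ commute and have bounded total norm. They sum to

$$\tfrac t2(1-4^{-n_j})\,z^\top\big(Q\circ(A-\Lambda_q)\big)z .$$

The other quadratic terms have total norm $O(n_j4^{-n_j})$. The linear terms have total norm $O(2^{-n_j}|f|)$. The final local map cancels the contribution of $\Lambda_q$, which leaves the desired kick. ∎

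**Lemma 4.** *Let $\mathcal R$ be a finite set of blocks, no two of which are related by a sign matrix. Let local maps and kicks act on all of them simultaneously, with $A=a$ on the coordinates of $a$. The semigroup they generate is $\prod_{a\in\mathcal R}Sp(2|a|,\mathbb R)$.*

*Proof.* By Lemma 1, applied to a step $L(\eta)$ composed with a kick, it suffices to prove density. Identify the Lie algebra of the product with families of quadratic Hamiltonians indexed by $a$. Variables and matrix entries outside the index set of $a$ are set to zero.

Let $\mathfrak g$ consist of the families whose flows lie in the closed semigroup for all real times. It is a Lie algebra containing $z_i^2$, $z_iv_i$ and $v_i^2$.

Let $h=z^\top(Q\circ a)z$, which is nonnegative by Schur's product theorem. By Trotter's formula, the forward flow of $h+|z|^2+|v|^2$ lies in the closed semigroup. This Hamiltonian is positive definite on each of finitely many blocks. Its flow thus lies in a compact group, so the backward flow is a limit of forward flows. Hence $h\in\mathfrak g$.

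The monomials $z_iz_j$ are joint eigenvectors of the Poisson brackets with $z_1v_1,\dots,z_Dv_D$, with distinct joint eigenvalues. Since $Q_{ij}\ne0$, it follows that $a_{ij}z_iz_j\in\mathfrak g$ for all $i,j$.

Let $\mathcal A_{ij}$ be the space of functions $p$ on $\mathcal R$, supported on blocks that contain $i$ and $j$, for which $p\,z_iz_j\in\mathfrak g$. Bracketing with $v_j^2$ turns one factor $z_j$ into $v_j$. Also

$$\{p\,z_iz_j,\ q\,v_jz_k\}=(1+\delta_{ij})\,pq\,z_iz_k .$$

Therefore $\mathcal A_{ij}\mathcal A_{jk}\subseteq\mathcal A_{ik}$. In particular, $\mathcal A_{ij}$ contains the product of the entries of $a$ along any walk from $i$ to $j$. Furthermore, $\mathcal A_{ii}$ is a unital algebra of functions on the blocks containing $i$.

We claim this algebra separates those blocks. Suppose $a$ and $a'$ have the same products along all closed walks from $i$. For each index $j$ of $a$, choose a path from $i$ to $j$ with product $w_j(a)\ne0$, taking $w_i=1$.

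Both $w_j^2$ and $w_ja_{jk}w_k$ are closed-walk products. Thus $w_j(a')=s_jw_j(a)$ for some signs $s_j$, and $a'_{jk}=s_js_ka_{jk}$. By symmetry the two index sets coincide. So $a'=SaS$, and hence $a'=a$.

A unital algebra that separates the points of a finite set contains every indicator function. Multiplying the indicator of $a$ by $w_j$ shows that it lies in $\mathcal A_{ij}$ for all indices $i,j$ of $a$. Brackets with $v_i^2$ and $v_j^2$ now give every quadratic Hamiltonian supported on $a$. So $\mathfrak g$ is the full Lie algebra. ∎

### A.3 The upper bound

*An ideal procedure.* Let $\mathcal R$ contain one representative of each orbit of blocks with positive probability. For $a\in\mathcal R$ choose a smooth path $G_a(t)$ of invertible matrices with

$$G_a(0)=I,\qquad G_a(1)\,\Lambda_q[a]^{-1}G_a(1)^\top=\bar\Lambda(a)^{-1}.$$

Consider $L$ stages separated by full momentum refreshments. On block $a$, stage $l$ applies the symplectic map

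$$(z,v)\mapsto(g_lz,\ g_l^{-\top}v),\qquad g_l=G_a(l/L)\,G_a((l-1)/L)^{-1}.$$

By Lemma 4 each stage is a finite product of local maps and kicks. On the block $SaS$ the same product acts by the conjugated map. So every block ends with mean zero and position covariance $\bar\Lambda(a)^{-1}$.

Since $g_l=I+O(1/L)$, the expected change of kinetic energy in stage $l$ is

$$\tfrac12\big(\|g_l^{-1}\|_F^2-|a|\big)=-\log\det g_l+O(L^{-2}).$$

These changes sum to $\frac12\log\det\bar\Lambda(a)-\frac12\log\det\Lambda_q[a]+O(1/L)$. Eqn. 1 then gives

$$\Delta_J=\ell\Big(\bigoplus\bar\Lambda(a)^{-1}\Big)+O(1/L).$$

By Sec. A.1, this yields $\Delta=\Delta^\star+O(1/L)$.

*An actual tuning.* We make three approximations in turn. Each changes $\Delta$ by an arbitrarily small amount.

1. Apply Lemma 3 to the concatenation of all the stages. Kinetic energy differences telescope within a stage, so Eqn. 1 depends continuously on the $L$ affine stage maps. There are finitely many mini-batches, so the gap converges as $n\to\infty$.
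2. Replace each full refreshment by $r$ steps of size zero, and use $\gamma=1-r^{-1/2}$ throughout. These steps add nothing to the sum in Eqn. 1. As $r\to\infty$ we have $\gamma\to1$ and $\gamma^r\to0$, so the gap again converges.
3. Append a step of size zero with $\beta=1$. For this fixed $K$ the gap is a polynomial in the $\beta_k$ and $\eta_k$. A small perturbation makes all step sizes positive and all inverse temperatures positive and strictly increasing.

The resulting tuning is $\rho$-stable. Letting $L\to\infty$ completes the proof of Proposition 1. ∎

### A.4 Binary covariates

Let $A=B^{-1}\sum_{n\le B}x_nx_n^\top$ for i.i.d. covariates, and let $P$ be its probability mass function. Since $\Lambda_0$ is diagonal, the blocks and sign orbits of $\Lambda_J$ correspond to those of the mini-batch second-moment matrix.

Almost surely, the law of that matrix under random $J$ converges to $P$, and $\Lambda/N\to H$. Hence $\Delta^\star$ converges to the value $\Delta_B^\star$ of Eqn. 3 with $(\Lambda_J,\Lambda)$ replaced by $(A,H)$. The results of Sec. A.1 apply to this pair.

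*Upper bound.* Define a rule as follows. If $a$ is a full-size block and $S\mapsto P(SaS)$ has a unique maximizer $\hat S$ up to overall sign, put $F(a)=\hat SH^{-1}\hat S$. Otherwise put $F(a)=I$.

The loss of this rule is bounded independently of $B$. It vanishes unless $P(SAS)\ge P(A)$ for some $S\ne\pm I$. A matrix with several blocks is fixed by such an $S$, so that case is included.

Let $S$ flip the coordinates in $T$. It negates the submatrix $a_{T,T^c}$. Chernoff's bound gives, for every $W$,

$$P(a)\le e^{-B\langle W,\,a_{T,T^c}\rangle}\big(\mathbb E e^{x_T^\top Wx_{T^c}}\big)^B .$$

Multiplying the bounds for $a$ and $SaS$ gives $\min(P(a),P(SaS))\le e^{-BI_T}$. Since $A$ takes at most $(B+1)^{D^2}$ values,

$$\Delta^\star_B\le C(B+1)^{D^2}e^{-B\min_TI_T}.$$

*Lower bound.* Fix $T$ and $S$ as above. Because $H$ is a single block, $H_{T,T^c}\ne0$. This gives $\delta_S>0$ and $I_T>0$. By Eqn. 4 and Eqn. 6, for every value $a$ of $A$,

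$$\Delta^\star_B\ge\delta_S\min\big(P(a),P(SaS)\big).$$

By full support this is positive for every $B$.

Full support also ensures that the minimum defining $I_T$ is attained, say at $W$. The tilted law $\tilde\nu\propto e^{x_T^\top Wx_{T^c}}\nu$ satisfies $\mathbb E_{\tilde\nu}[x_Tx_{T^c}^\top]=0$ and $\mathrm{KL}(\tilde\nu\,|\,\nu)=I_T$.

Round $B\tilde\nu$ to integer counts $k_x$ that sum to $B$, and let $a=B^{-1}\sum_xk_xxx^\top$. The integer matrix $B(SaS-a)$ is bounded independently of $B$. It lies in the additive group generated by the differences $xx^\top-x'x'^\top$.

Only finitely many such matrices occur, so each is a bounded integer combination of these differences. Hence $SaS$ arises from counts $k_x+O(1)$ that also sum to $B$. These counts are nonnegative for large $B$.

By Stirling's formula, both count vectors have probability $e^{-BI_T-O(\log B)}$. Choosing the minimizing $T$ completes the proof. ∎

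### A.5 Trajectories of limited length

From here on we rescale $z$ by $\sqrt N$. The precisions become $A_J=\Lambda_J/N$ and $H_N=\Lambda/N$, which are uniformly bounded. We rescale $M$ and $\Lambda_q$ accordingly. This changes neither the gap nor the conditions of Sec. 3.2.

**Proof of Proposition 3(a).** After a further fixed diagonal rescaling, $H$ has distinct eigenvalues. Widely separated scale factors achieve this, and the rescaling amounts to a choice of diagonal mass matrix.

Write $H=O\Lambda_qO^\top$, where $\Lambda_q$ is diagonal and $O$ is orthogonal and respects the blocks of $H$. Use this $\Lambda_q$ in Sec. A.2. The bound $\bar\eta$ can be chosen independently of $N$.

By Lemma 4 there is a fixed product $W(A)$ of local maps and kicks with $W(H)(z,v)=(Oz,Ov)$. Implement it by Lemma 3 with $n=\lceil\log_2N\rceil$.

Without refreshment the dynamics preserves volume. So $\Delta_J$ is the KL divergence from the law of $(z_K,\hat v_K)$ to $\mathcal N(0,H_N^{-1})\otimes\mathcal N(0,I)$.

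The covariance part of this divergence is a smooth nonnegative function of the linear map and of $H_N$. It vanishes at $(W(H),H)$. Hence, with probability tending to one,

$$\Delta_J\le C\big(\|A_J-H\|^2+\|H_N-H\|^2+N^{-2}(1+|f_J|^2)\big),$$

where $f_J$ is the vector $f$ of Sec. A.2. We have

$$\mathbb E_J\|A_J-H\|^2=O_P(1/B),\qquad \|H_N-H\|^2=O_P(1/N),\qquad \mathbb E_J|f_J|^2=O_P(N).$$

Taking $\gamma$ close enough to one and making approximation 3 of Sec. A.3 finishes the proof. ∎

The remaining lower bounds need uniformity over tunings.

**Lemma 5.** *Consider a class of events concerning a mini-batch, indexed by $O(K)$ real parameters. Suppose that for each fixed mini-batch, membership is decided by $O(1)$ polynomial inequalities of degree $O(K)$ in the parameters. If $KB\log(2K)=o(N)$, then uniformly over the class, the probability of an event under random $J$ differs by $o_P(1)$ from its probability for $B$ fresh i.i.d. points.*

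*Proof.* Warren's bound on sign patterns shows that the class has VC dimension $d=O(K\log 2K)$ (Goldberg & Jerrum, 1995). For $m$ independent observations, the expected uniform deviation over such a class is $O(\sqrt{d/m})$.

The probability under random $J$ is an average, over permutations of the data, of empirical frequencies in $m=\lfloor N/B\rfloor$ disjoint mini-batches (Hoeffding, 1963). Disjoint mini-batches are independent, so Jensen's inequality gives the claim. ∎

The entries of $m_J$ and $\Sigma_J$ are polynomials of degree $O(K)$ in $(\beta_k,\eta_k,\gamma,m_q,\Lambda_q^{\pm1},M^{\pm1})$. Tunings with fewer steps can be padded with steps of size zero.

**Proof of Proposition 3(b).** For a tuning and a symmetric matrix $H'$, let $E$ be the event

$$\operatorname{Tr}\big((H'-SH'S)\Sigma_J\big)\ge0 .$$

Replacing every covariate $x$ in the mini-batch by $Sx$ negates this trace, by Eqn. 4. So $E$ and its image under this replacement cover all mini-batches.

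The minimum of the laws of $x$ and $Sx$ is an $S$-invariant measure of mass $\alpha_S$ that is dominated by $\nu$. Its $B$-fold product therefore gives $E$ mass at least $\alpha_S^B/2$, and so does $\nu^{\otimes B}$.

Apply Lemma 5, counting $H'$ among the parameters, and then set $H'=H_N$. Eqn. 2, Eqn. 6 and the convergence $H_N\to H$ give the claim. ∎

### A.6 Affine step sizes

By linearity $m_J=m_q+R(\mu_J-m_q)$, where the **response matrix** $R$ depends only on the tuning and on $A=A_J$. The next lemma shows that an affine tuning which ignores the mini-batch mode also creates almost no correlation. It holds for every $K$.

**Lemma 6.** *Suppose the eigenvalues of $A$ and $H_N$ lie in $[1/L,L]$. Every $\rho$-affine tuning with $\|R\|\le\varepsilon$ satisfies*
$$\ell(\Sigma_J)\ge\Delta_{\rm MF}-C(\rho+\varepsilon^{1/3}),$$
*where $C$ depends only on $D$ and $L$.*

*Proof.* We may assume that $\varepsilon>0$ is small and that $\ell(\Sigma_J)\le\Delta_{\rm MF}$. The latter gives $\|\Sigma_J\|\le C$. Set $b=\varepsilon^{1/3}$.

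*Step 1: a monotone energy.* Put the origin at $m_q$. Let $u=M^{-1}v$, and treat the mini-batch mode as a constant state variable $c$. Define

$$A_\beta=(1-\beta)\Lambda_q+\beta A,\qquad M_\beta=M-\tfrac14\eta(\beta)^2A_\beta,$$

$$\mathcal E_\beta(z,u,c)=\beta^{-1}|u|^2_{M_\beta}+(\beta^{-1}-1)|z|^2_{\Lambda_q}+|z-c|_A^2 .$$

A leapfrog step $(z,u)\mapsto(z',u')$ at inverse temperature $\beta$ satisfies

$$z'-z=\tfrac\eta2(u+u'),\qquad M_\beta(u'-u)=-\eta\nabla V_\beta\big(\tfrac{z+z'}2\big).$$

Taking the inner product of the second identity with $u+u'$ shows that the step conserves $\mathcal E_\beta$.

A refreshment is $u\mapsto\gamma u+\sqrt{1-\gamma^2}M^{-1/2}\xi$ with $\xi$ standard Normal. By Cauchy–Schwarz it increases $\mathcal E_\beta$ by at most $|\xi|^2/\beta$.

For affine step sizes we have $-\beta\eta\eta'\le\frac14\max\eta^2$. Hence

$$\beta^2\,\partial_\beta(M_\beta/\beta)=-M+\tfrac14\eta^2\Lambda_q-\tfrac12\beta\eta\eta'A_\beta\preceq-\tfrac12M,$$

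and so

$$\partial_\beta\mathcal E_\beta\le-\tfrac12\beta^{-2}\big(|u|_M^2+|z|^2_{\Lambda_q}\big).\tag{8}$$

We let $\beta$ increase continuously, with the state frozen except at the values $\beta_k$.

*Step 2: the mean trajectory.* Let $X$ be the noise-free trajectory from $(0,0,c)$. Its energy is nonincreasing. It starts at $|c|_A^2$ and ends at no less than

$$|Rc-c|_A^2\ge|c|_A^2-C\varepsilon|c|^2 .$$

Thus its total energy loss and its final kinetic term are both at most $C\varepsilon|c|^2$.

Integrate Eqn. 8 over $[b/2,b]$ and sum over an orthonormal basis of vectors $c$. This yields a value $\beta_*\in[b/2,b]$ at which the state of $X$ satisfies

$$|u|_M^2+|z|^2_{\Lambda_q}\le C\varepsilon b\,|c|^2\quad\text{for all }c.\tag{9}$$

Write $c-z=Gc$ at $\beta_*$. Then $|Gc|_A^2=|c|_A^2+O(\varepsilon)|c|^2$, so $G$ and $G^{-1}$ are bounded.

*Step 3: fluctuations.* Let $Y$ be a trajectory with $c=0$. Denote its state at $\beta_*$ by $(y_*,u_*)$, its subsequent noise by $\xi$ and its final position by $y_K$.

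By Step 1, the linear map from the state at $\beta_*$ and the subsequent noise to the final state is a contraction. The squared norms are $\mathcal E_{\beta_*}+|\xi|^2/\beta_*$ on the input and $\mathcal E_1$ on the output. The input of $Y$ has squared norm

$$\|Y\|^2\le\frac2b\big(|y_*|^2_{A_{\beta_*}}+|u_*|_M^2+|\xi|^2\big).$$

The loss of squared norm under a contraction is a nonnegative quadratic form. It is at most $C\varepsilon|c|^2$ on $X$ and at most $\|Y\|^2$ on $Y$. By Cauchy–Schwarz, the inner product of $X$ and $Y$ changes by $O(\sqrt\varepsilon\,|c|\,\|Y\|)$.

Up to errors of the same order, this inner product equals $-(Gc)^\top Ay_*$ at the input, by Eqn. 9. It equals $-c^\top Ay_K$ at the output, by Step 2. Since $c$ is arbitrary,

$$y_K=A^{-1}G^\top A\,y_*+e,\qquad |e|^2\le C\frac\varepsilon b\big(|y_*|^2_{A_{\beta_*}}+|u_*|_M^2+|\xi|^2\big),\tag{10}$$

where $e$ is linear in $(y_*,u_*,\xi)$.

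*Step 4: the covariance at $\beta_*$.* Let $Z_\beta=A_\beta^{-1}-\frac14\eta(\beta)^2M^{-1}$. It lies between $(1-\rho/4)A_\beta^{-1}$ and $A_\beta^{-1}$.

Diagonalizing $M$ and $A_\beta$ simultaneously shows that a step with refreshment preserves the covariance $Z_\beta\oplus M^{-1}$. It therefore preserves any lower bound by a multiple at most one of this matrix. Likewise it preserves any upper bound by a multiple at least one.

Now

$$Z_\beta'=A_\beta^{-1}(\Lambda_q-A)A_\beta^{-1}-\tfrac14(\eta^2)'M^{-1}.$$

For $\beta\le b$ this gives $Z_\beta'\preceq\psi(\beta)Z_\beta$, where

$$\psi=C\Big(1+\rho\,\frac{|(\eta^2)'|}{\max\eta^2}\Big).$$

The second term is omitted if $\eta\equiv0$. Since $\eta$ is monotone, $\int_0^b\psi\le C(b+\rho)$. Starting from the covariance $\Lambda_q^{-1}\oplus M^{-1}$, we obtain

$$\operatorname{Cov}(y_*,u_*)\succeq e^{-C(b+\rho)}\big(A_{\beta_*}^{-1}\oplus M^{-1}\big).\tag{11}$$

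Replacing this covariance by the right side of Eqn. 11 and deleting the later noise can only decrease $\Sigma_J$. Eqn. 10 then gives

$$\operatorname{Tr}\Sigma_J\ge C^{-1}\operatorname{Tr}A_{\beta_*}^{-1}-C\varepsilon/b .$$

Since $\Sigma_J$ is bounded and $b$ is small, it follows that $\Lambda_q\succeq I/C$.

Consequently $A\preceq CA_\beta$ for $\beta\le b$. After enlarging the constant in $\psi$, we also have $Z_\beta'\succeq-\psi Z_\beta$. So the reverse of Eqn. 11 holds with the factor $e^{C(b+\rho)}$.

*Step 5: conclusion.* Step 4 gives $\operatorname{Cov}(y_*)=\Lambda_q^{-1}+O(b+\rho)$. Eqn. 9 gives $G=I+O(\sqrt{\varepsilon b})$.

Each coordinate of $e$ is a linear functional of norm $O(\sqrt{\varepsilon/b})$ with respect to the norm in Eqn. 10. In that norm the covariance of $(y_*,u_*,\xi)$ is a bounded operator. Hence each coordinate of $e$ has variance $O(\varepsilon/b)$.

The off-diagonal entries of $\Sigma_J$ are therefore $O(\rho+b+\sqrt{\varepsilon/b})=O(\rho+\varepsilon^{1/3})$. By Hadamard's inequality,

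$$\ell(\Sigma_J)\ge\ell(\operatorname{diag}\Sigma_J)-C(\rho+\varepsilon^{1/3})\ge\Delta_{\rm MF}-C(\rho+\varepsilon^{1/3}).\qquad∎$$

**Proof of Proposition 4.** Call a mini-batch *regular* if $B^{-1}\sum_{n\in J}x_nx_n^\top\succeq H/2$. By Chebyshev's inequality and Lemma 5, all but a fraction $C/B+o_P(1)$ of mini-batches are regular. With probability tending to one, Lemma 6 applies to all regular mini-batches with a constant $L$ that depends only on $\nu$.

By Eqn. 2 there is a constant $C_0$ such that, with probability tending to one, $|m_J-\mu|>C_0$ implies $\Delta_J\ge\Delta_{\rm MF}$. Fix $\varepsilon>0$. Call a regular mini-batch *exceptional* if

$$\|R\|_F>\varepsilon\qquad\text{and}\qquad|m_q+R(\mu_J-m_q)-\mu|\le C_0 .$$

Fix a tuning and a vector $\mu$, and draw a fresh mini-batch. Given regular covariates, $R$ is fixed. In the rescaled coordinates, $\mu_J$ is then Gaussian with covariance at least $(N/CB)\,I$. The mini-batch is therefore exceptional with probability $O(\varepsilon^{-1}\sqrt{B/N})=o(1)$.

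Lemma 5, with $\mu$ counted among the parameters, shows that the fraction of exceptional mini-batches is $o_P(1)$ uniformly over tunings.

Every other regular mini-batch has $\Delta_J\ge\Delta_{\rm MF}-C(\rho+\varepsilon^{1/3})$, either by Lemma 6 or by the choice of $C_0$. All mini-batches have $\Delta_J\ge0$. Averaging over $J$ and letting $\varepsilon\to0$ proves the proposition. ∎
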